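# EXPONENTIAL ERROR GROWTH OF SMASH ON GRADED POINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SMASH algorithm of Cai, Chow, Saad and Xi builds an $\mathcal H^2$ approximation of a kernel matrix by applying strong rank-revealing QR, with parameter $s$, to an analytic basis of dimension $r$ on each of $L$ levels. Its error bound contains the factor $(rs)^{2L}$. This paper shows that a factor $r^{\Theta(L)}$ is unavoidable on adaptive quadtrees. For the planar logarithmic kernel and each expansion degree $m>5s$, we give explicit graded point sets on which every valid choice of pivots produces such growth. As a consequence, orders as large as a constant times $\sqrt{n\log n}$ do not guarantee one correct digit for $n$ points. With tensor interpolation of any sufficiently high degree, the error is unbounded for a broad class of kernels. In contrast, for the Cauchy kernel with its Taylor basis, the factor can be replaced by a fixed power of $rs$ for all point sets and depths. These results assume exact factorizations. A further example shows that, for the double layer kernel with box-scaled expansions, truncation at an arbitrarily small tolerance can leave a farfield error bounded away from zero.

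**1. Introduction.** The Fast Multipole Method [8] passes expansions from small boxes to large ones by exact translation formulas, and its error does not depend on how the points are distributed. Many later methods replace the expansion in each box by a *skeleton*, a small subset of the points chosen from the skeletons of the children [1, 2, 11, 13]. SMASH [4] selects skeletons by applying strong rank-revealing QR (SRRQR) [10] to an analytic basis. All entries of its transfer matrices are then bounded by a constant $s$, with $s=2$ in practice. For a perfect quadtree with $L$ levels and ranks at most $r$, [4, Corollary 4.8] gives

$$\|A-\hat A\|_F\le 8\,(4r^2s^2)^L\,\epsilon_{\rm far}\|A\|_F, \tag{1.1}$$

where $\epsilon_{\rm far}$ is the error of the analytic expansion. The experiments in [4] show far smaller errors. This raises the question of whether the dependence on $L$ can be removed, as a guarantee of fixed accuracy at fixed order would require.

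Earlier work on this question falls into three groups. The first treats a single block or level. It includes skeletonized interpolation [6], proxy point methods [15, 16] and approximate Fekete points [3]. The second treats the whole hierarchy by upper bounds that involve the norms of the nested bases. Besides [4], the closest such result is that of Börm and Christophersen [2, Lemma 20]. The third concerns general matrices, for which bounded multipliers are known to permit large growth. Bounds for tournament pivoting are exponential in the height of the tree [7, 9], and [14] gives recent worst-case results for Gaussian elimination.

Examples built from general matrices do not answer the question for SMASH. There the rows are values of polynomials, and the positions of the points determine both these values and the order in which rows are compared. We know of no earlier kernel matrix on which exponential growth has been proved, and of no earlier depth-independent bound for SMASH on arbitrary point sets.

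**1.1. Contributions.** We study the $\mathcal H^2$ construction of [4] in the plane. Each result holds for *every* valid choice of pivots, so better tie-breaking cannot avoid the lower bounds. In the exact case, neither can maximum volume selection.

*1. Logarithmic kernel.* For $s=2$ and harmonic expansions of degree $m\ge11$, the error on explicit point sets grows at least like $(m/6)^{2L/3}$ as $L\to\infty$ (Theorem 3.3, which covers every $s>1$). The general upper bound grows like $(4m+2)^{2L}$. Thus on adaptive trees the factor $r^{O(L)}$ can be improved only through the constant in the exponent.

*2. Interpolation.* With tensor interpolation of any degree above a threshold depending on $s$, the error can grow exponentially in $n$. This holds for every kernel satisfying a mild independence condition, including the Cauchy kernel (Theorem 4.2).

*3. Truncation.* For the double layer kernel with box-scaled expansions, truncation at a small tolerance $\epsilon$ can leave a farfield error bounded below independently of $\epsilon$. Only $O(\log(1/\epsilon))$ sources are needed (Theorem 5.1).

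*4. Cauchy kernel.* With the Taylor basis of order $r\ge4$ and exact factorizations, the entrywise relative error is at most $(3rs)^C\tau^r$ on every point set, where $\tau$ is the separation ratio and $C=C(\tau)$ (Theorem 6.3).

The point sets in the lower bounds are strongly graded and depend on the order or tolerance. Some restriction on the geometry is necessary: on perfect quadtrees, the setting of (1.1), the depth can be removed for every polynomial basis (Proposition 2.2).

The examples use a fact related to Mairhuber's theorem [12]. Interpolation by real polynomials in the plane can be nearly singular even at well-spread points. We arrange that SRRQR must choose a more nearly singular skeleton at each scale.

**1.2. Outline and Notation.** Section 2 reviews the construction. Sections 3–5 contain the lower bounds, Section 6 treats the Cauchy kernel, and Section 7 concludes. All arithmetic is exact. We use the following notation:

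- $\mathbb R^2$ is identified with $\mathbb C$, and $\mathrm i$ is the imaginary unit;
- $s>1$, $\tau\in(0,1)$ and $\nu_0\ge1$ are the SRRQR parameter, the separation ratio and the leaf size;
- $C$ is a constant that may change between occurrences and, unless stated otherwise, depends only on $s,\tau,\nu_0$;
- $\|\cdot\|_{\max}$ is the largest modulus of an entry, and $\|\cdot\|_\infty$ is the largest absolute row sum;
- a finite set is *unisolvent* for a function space if arbitrary data on it have a unique interpolant in the space.

**2. Nested skeletons on adaptive trees.**

**2.1. Review of the $\mathcal H^2$ construction.** Let $X\subset[0,1]^2$ consist of $n$ distinct points, and let $A=[\kappa(x,y)]_{x,y\in X}$ with zero diagonal. Starting from the unit square at level 1, each box with more than $\nu_0$ points is split into four, and empty boxes are dropped. Points on common edges are assigned by a fixed half-open convention. The points of node $i$ form the set $X_i$.

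Two sets are *well-separated* if their smallest enclosing discs have centers $a\ne b$ and radii satisfying

$$\delta_a+\delta_b\le\tau|a-b|. \tag{2.1}$$

A pair of nodes is *admissible* if their point sets are well-separated. The proofs also apply if the test is made on the boxes. Pairs are refined from the root until they are admissible or consist of two leaves [4, (3.3)–(3.4)].

The analytic basis spans an $r$-dimensional polynomial space $\mathcal P$ that contains the constants and is the same for all nodes. The *candidates* $\bar{\mathbf i}$ of node $i$ are its points if it is a leaf, and the union of its children's skeletons otherwise. We use only the following properties of SRRQR [4, Theorem 2.4, (2.11) and (3.16)].

DEFINITION 2.1. *An* execution *chooses, for each nonroot node $i$, a skeleton $\hat{\mathbf i}\subset\bar{\mathbf i}$ with $|\hat{\mathbf i}|\le r$ and coefficients $|t(x,z)|\le s$ such that*

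$$f(x)=\sum_{z\in\hat{\mathbf i}}t(x,z)f(z),\qquad f\in\mathcal P,\quad x\in\bar{\mathbf i}.$$

*Each skeleton point is represented by itself. The other candidates are* discarded.

Multiplying the coefficient matrices along the tree gives a basis $U_i$ with $f|_{X_i}=U_if|_{\hat{\mathbf i}}$ for all $f\in\mathcal P$. The column bases $V_i$ are obtained in the same way, possibly with different choices. An admissible block is approximated by

$$\hat A|_{X_i\times X_{i'}}=U_i\,A|_{\hat{\mathbf i}\times\hat{\mathbf i}'}\,V_{i'}^T,$$

and the remaining blocks are stored exactly. Every execution satisfies

$$|f(x)|\le s\sum_{z\in\hat{\mathbf i}}|f(z)|,\qquad f\in\mathcal P,\quad x\in\bar{\mathbf i}. \tag{2.2}$$

In particular, no candidate is discarded when the candidates are part of a unisolvent set.

**2.2. Two upper bounds.** Suppose $\kappa$ is within $\epsilon_{\rm far}$ of an element of $\mathcal P\otimes\mathcal P$ on an admissible block. That element is reproduced exactly, so the entrywise error on the block is at most

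$$(1+\|U_i\|_\infty\|V_{i'}\|_\infty)\,\epsilon_{\rm far}. \tag{2.3}$$

The second bound below uses the standard construction of norming sets from Markov's inequality [5].

PROPOSITION 2.2. *Every execution satisfies $\|U_i\|_\infty\le(rs)^{L-1}$. If the quadtree is perfect and the elements of $\mathcal P$ have degree at most $m\ge1$ in each real variable, then $\|U_i\|_\infty\le2(rs)^k$, where $k=\lceil\log_2(8m^2)\rceil$.*

*Proof.* Each coefficient matrix has norm at most $rs$. This gives the first bound, and also the second when there are fewer than $k$ levels below $i$.

Otherwise, each of the $4^k$ descendants $k$ levels below $i$ has a nonempty skeleton. Let $S$ be the union of these skeletons, $h$ the side of the box of $i$, and $\|f\|$ the maximum of $|f|$ on that box. By Markov's inequality, both partial derivatives of $f\in\mathcal P$ are bounded by $2m^2\|f\|/h$. Hence $\|f\|\le\max_S|f|+\|f\|/2$, and (2.2) gives

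$$\|f\|\le2(rs)^k\max_{\hat{\mathbf i}}|f|.$$

Thus $\hat{\mathbf i}$ is unisolvent, and its Lebesgue constant is at most $2(rs)^k$. ∎

**2.3. Central boxes.** Put $o=(1+\mathrm i)/3$, $o'=(2+\mathrm i)/3$ and $Q=[-1/3,2/3]^2$. In the local coordinate $z=x-o$, the box of level $l$ containing $o$ is $(-1/2)^{l-1}Q$. We call these boxes *central*. A central box of side $h$ contains the disc $|z|<h/3$ and lies in the disc $|z|\le2\sqrt2h/3$.

Fix an odd $l_0\ge5$ so large that any nonempty subsets of the level $l_0$ boxes containing $o$ and $o'$, respectively, are well-separated. Set $h_0=2^{1-l_0}$. All our points lie in these two boxes. If each holds more than $\nu_0$ points, the two clusters form a single admissible block $(i,i')$ of the partition, at a level between $2$ and $l_0$.

**3. The logarithmic kernel.** Let $\kappa(x,y)=\log|x-y|$. Under (2.1),

$$\kappa(x,y)=\log|a-b|+\operatorname{Re}\log(1+w),\qquad w=\frac{(x-a)-(y-b)}{a-b},\quad|w|\le\tau.$$

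Truncating the Taylor series at degree $m$ gives $\epsilon_{\rm far}\le\tau^{m+1}/(1-\tau)$ with the harmonic polynomials

$$\mathcal P=\operatorname{span}\{1,\operatorname{Re}z^l,\operatorname{Im}z^l:1\le l\le m\},\qquad r=2m+1. \tag{3.1}$$

Throughout this section,

$$m>5s,\qquad\lambda=\frac m{3s},\qquad q=\lceil\log_2(4s)\rceil,\qquad R=2^q. \tag{3.2}$$

Thus $m\ge6$, $\lambda>5/3$ and $R\ge\max(8,4s)$.

**3.1. The point set.** Fix $K\ge1$. Let $h_k=(-1/2)^{qk}h_0$, and let $B_k=h_kQ$ be the corresponding central box. For $0\le k\le K$, define an angle $\alpha_k$ by

$$\sin m\alpha_k=\lambda^{k-K}(h_K/h_k)^m,\qquad|m\alpha_k|\le\pi/2.$$

In the coordinate $\xi=8z/h_k$, the set $Z_k$ consists of the $2m$ *vertices* $\xi_j=e^{\mathrm i(\alpha_k+\pi j/m)}$, $0\le j<2m$, and the *anchor* $\xi=2$. It has $r$ points and lies in $B_k\setminus B_{k+1}$.

Let $Z_{K+1}$ consist of $\nu_0+1$ equally spaced real points from $z=h_{K+1}/32$ to $z=h_{K+1}/16$. These points ensure that every central box down to $B_{K+1}$ is split.

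For a fixed $k\le K$, define

$$g_k=\frac{\operatorname{Im}\xi^m}{\sin m\alpha_k}=\lambda^{K-k}\operatorname{Im}(8z/h_K)^m. \tag{3.3}$$

This function equals $(-1)^j$ at $\xi_j$ and vanishes on the real axis. Next set

$$D_j=\frac1{2m}\Big(1+2\sum_{l=1}^{m-1}\operatorname{Re}(\xi/\xi_j)^l\Big),\qquad F_j=D_j+\frac{(-1)^j}{2m}g_k.$$

By discrete Fourier inversion, $F_j$ is $1$ at $\xi_j$ and $0$ at the other vertices. Hence $Z_k$ is unisolvent for $\mathcal P$. The Lagrange functions of the anchor and the vertices are

$$\ell_*=2^{-m}(\operatorname{Re}\xi^m-g_k\cos m\alpha_k),\qquad\ell_j=F_j-D_j(2)\,\ell_*. \tag{3.4}$$

LEMMA 3.1. *Let $O\subset Z_{k+1}$ have at most $r$ points. On $O$,*

$$|F_j|<\frac1{3s},\qquad|\ell_j|<\frac1s,\qquad|\ell_*|<\frac1s. \tag{3.5}$$

*If $j$ and $j'$ have the same parity, then*

$$\sum_O|F_j-F_{j'}|<\frac1s. \tag{3.6}$$

*Proof.* On $Z_{k+1}$ we have $|\xi|\le2/R\le1/4$, and (3.3) gives $|g_k|\le\lambda$. Since $|D_j(2)|\le2^m/m$, it follows that

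$$|F_j|\le\frac{5/3+\lambda}{2m},\qquad|\ell_*|\le2^{-m}(4^{-m}+\lambda),\qquad|\ell_j|\le\frac{2+3\lambda}{2m}.$$

These bounds and (3.2) imply (3.5).

For equal parities, the constant term and $g_k$ cancel:

$$f:=F_j-F_{j'}=\frac1m\operatorname{Re}\sum_{l=1}^{m-1}c_l\xi^l,\qquad|c_l|\le2.$$

In particular, $|f|\le2|\xi|/(m(1-|\xi|))$.

Suppose $k<K$. The vertices of $Z_{k+1}$ form a regular $2m$-gon of radius $1/R$. By discrete orthogonality, the mean of $f^2$ over them is at most $2/(m^2(R^2-1))$. They therefore contribute at most $\sqrt{8/(R^2-1)}<3/R$ to the sum in (3.6). The anchor of $Z_{k+1}$ contributes at most $16/(3mR)<1/R$.

If $k=K$, then $|\xi|\le1/(2R)$ on $O$, and the sum is at most $2r/(m(2R-1))$. In both cases it is less than $4/R\le1/s$. ∎

**3.2. The skeletons are forced.** Although $g_k$ is $\lambda$ times larger on the vertices of $Z_{k+1}$ than on those of $Z_k$, no execution can keep a point of $Z_{k+1}$ in the skeleton of $B_k$.

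LEMMA 3.2. *In every execution, the skeleton of $B_k$ is $Z_k$ for $0\le k\le K$.*

*Proof.* We use downward induction on $k$. The skeleton $O$ of $B_{k+1}$ is a subset of $Z_{k+1}$ with at most $r$ points. This is immediate for $k=K$ and is the induction hypothesis otherwise.

A noncentral node inside $B_k\setminus B_{k+1}$ contains only points of the unisolvent set $Z_k$, so it discards nothing. In the coordinate $\xi$, the box $B_k$ and the next three central boxes are

$$B_k=[-\tfrac83,\tfrac{16}3]^2,\quad B'=[-\tfrac83,\tfrac43]^2,\quad B''=[-\tfrac23,\tfrac43]^2,\quad B'''=[-\tfrac23,\tfrac13]^2.$$

The box $B'''$ contains $B_{k+1}$ and no point of $Z_k$, so its skeleton lies in $O$. The box $B'$ contains every vertex but not the anchor.

At $B''$ and $B'$, a vertex $\xi_j$ cannot be discarded if another vertex $\xi_{j'}$ of the same parity is absent from the skeleton. Indeed, (2.2) applied to $F_j-F_{j'}$ would give $1\le s\sum_O|F_j-F_{j'}|$, contradicting (3.6).

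The open arc $\operatorname{Re}\xi<-2/3$ of the unit circle lies outside $B''$. Its length exceeds $2\pi/m$, so it contains vertices of both parities. Hence $B''$ discards no vertex, and all $2m$ vertices are candidates at $B'$.

At $B'$, at most one vertex of each parity can be discarded. Its skeleton therefore contains at most three points of $O$. If $\xi_j$ were discarded, (2.2) would give $1\le3s\max_O|F_j|$, contradicting (3.5). Thus $B'$ keeps all vertices and at most one point of $O$.

The candidates at $B_k$ are now $Z_k$ and at most one point of $O$. By (2.2) and (3.5), applied to the functions (3.4), no point of $Z_k$ is discarded. Since $|Z_k|=r$, the skeleton is $Z_k$. ∎

**3.3. Error analysis.** Let $X$ be the union of $Z_0,\dots,Z_{K+1}$ and their mirror images under $x\mapsto1-\bar x$. This reflection preserves the dyadic grid and maps $o$ to $o'$. The proof of Lemma 3.2 applies to both clusters.

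THEOREM 3.3. *Assume (3.1) and (3.2). For every $K\ge1$, the set $X$ has $n=2r(K+1)+2(\nu_0+1)$ points, and*

$$qK\le L\le qK+\log_2m+C,\qquad\|A\|_{\max}\le C(K+\log m).$$

*Every execution for the kernel $\log|x-y|$ satisfies*

$$\|A-\hat A\|_{\max}\ge e^{-Cm}\lambda^{2K}-C\lambda^K. \tag{3.7}$$

*Proof.* The box $B_K$ is a node, and distinct points are at least $R^{-K}/(Cm)$ apart. This gives the bounds on $L$ and $\|A\|_{\max}$.

Consider the block $(i,i')$ of Section 2.3. By Lemma 3.2, its skeletons are $Z_0$ and the mirror image of $Z_0$. Since $Z_0$ is unisolvent, the rows of $U_i$ are the values of (3.4) with $k=0$.

Let $x$ be vertex $0$ of $Z_K$, and let $y$ be its mirror image. Then $g_0(x)=\lambda^K$. The row of $U_i$ at $x$ and the row of $V_{i'}$ at $y$ both equal $u+\lambda^Kw$, where $w$ collects the coefficients of $g_0$ in (3.4):

$$w_*=-2^{-m}\cos m\alpha_0,\qquad w_j=\frac{(-1)^j}{2m}-D_j(2)w_*.$$

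Here $\|w\|_1\le4$. Also $\|u\|_1\le2$, because $|\xi|\le1/4$ at $x$.

The kernel between a point with local coordinate $z$ and the mirror image of a point with local coordinate $\zeta$ is

$$\log|z+\bar\zeta-\tfrac13|=-\log3-\operatorname{Re}\sum_{l\ge1}\frac{3^l}l(z+\bar\zeta)^l. \tag{3.8}$$

This function and its first derivatives are bounded for $|z|,|\zeta|\le h_0/4$. Therefore

$$\hat A_{xy}-A_{xy}=\lambda^{2K}\beta(\alpha_0)+O(\lambda^K),\qquad\beta(\alpha_0):=w^TA|_{\hat{\mathbf i}\times\hat{\mathbf i}'}\,w.$$

Regard the vertices, $w$ and $\beta$ as functions of the angle. Differentiation gives $\|w'\|_1\le5m$, and hence $|\beta'|\le Cm$. Since $m|\alpha_0|\le2\lambda^{-K}$, we obtain

$$\hat A_{xy}-A_{xy}=\lambda^{2K}\beta(0)+O(\lambda^K). \tag{3.9}$$

At angle zero, $D_j(2)=\frac1{2m}\sum_{|t|<m}2^{|t|}\xi_j^{-t}$. Let $\langle l\rangle$ be the distance from $l$ to $2m\mathbb Z$. Discrete orthogonality gives the moments of $w$:

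$$\mu_l:=\sum_jw_j\xi_j^l+w_*2^l=2^{-m}\big(2^{\langle l\rangle}-2^l\big),\qquad l\ge0.$$

They are real and nonpositive, they vanish for $l\le m$, and $\mu_{m+1}=-3/2$. Put $\varrho=h_0/8$. Expanding (3.8) yields a series with nonnegative terms:

$$-\beta(0)=\sum_{a,b>m}\frac{(3\varrho)^{a+b}}{a+b}\binom{a+b}a\mu_a\mu_b\ge(3\varrho)^{2m+2}.$$

Together with (3.9), this proves (3.7). ∎

For fixed $m$, the worst-case growth per level therefore lies between $(m/3s)^{2/q}$ and $(rs)^2$, the upper value coming from (2.3) and Proposition 2.2. The Taylor approximation itself has error at most $\tau^{m+1}/(1-\tau)$ on the same blocks. The loss is caused entirely by the passage to skeletons.

COROLLARY 3.4. *There is $c>0$, depending only on $s,\tau,\nu_0$, with the following property. For all large $N$ and every $m$ with $5s<m\le c\sqrt{N\log N}$, there is a set of at most $N$ points on which every execution for $\log|x-y|$ with the space (3.1) satisfies*

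$$\|A-\hat A\|_F\ge e^{\sqrt N}\|A\|_F.$$

*Proof.* Take the largest $K$ for which $n\le N$. Then $K\ge N/(10m)$ for large $N$. By (3.2), $\log\lambda\ge c_1\log m$ for some $c_1=c_1(s)>0$. Since $(\log m)/m$ is decreasing,

$$K\log\lambda\ge\frac{c_1}{20c}\sqrt{N\log N}$$

for large $N$. If $c$ is small enough, this exceeds $2Cm$, where $C$ is the constant in (3.7). The error is then at least $\lambda^{3K/2}-C\lambda^K\ge\lambda^K$, whereas $\|A\|_F\le CN^2$. ∎

At $m=c\sqrt{N\log N}$, the quantity $Nr^2$ in the operation count of [4, Section 5] already exceeds $N^2$ for large $N$.

**4. Polynomial interpolation.** SMASH handles general kernels by interpolation. In this section $\mathcal P=\mathcal Q_m$ is the space of real polynomials of degree at most $m$ in each of the coordinates $x_1,x_2$ of $z$. Thus $r=(m+1)^2$. We first construct a replacement for the polygon of Section 3.

A *marked point* is a pair $(z,\eta)\in\mathbb R^2\times\mathbb R$. We regard both the polynomials in $z$ and the mark $\eta$ as functions of marked points. A set of marked points is *good* for a space of such functions if it is unisolvent and its Lagrange functions have modulus less than $1/(2s)$ at $(0,t)$ for all $|t|\le2$. Small perturbations of a good set are good.

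LEMMA 4.1. *Let $N=\lfloor14s\rfloor+1$ and $m>\binom N2$. There is a product $p$ of $m$ pairwise nonproportional real linear forms, and a decomposition $\mathcal Q_m=W\oplus\mathbb Rp$ with $W$ spanned by homogeneous polynomials, for which the following holds. There are distinct points $z_1,\dots,z_r$ with $p(z_j)=0$ and $0<|z_j|<1/4$, and marks $|\eta_j|\le1$ with $\eta_1=1$, such that*

(a) *the marked points are good for $W\oplus\mathbb R\eta$;*

(b) *$\{0,z_1,\dots,z_{r-2}\}$ is unisolvent for $W$;*

(c) *$|z_{r-1}|$ and $|z_r|$ exceed $6\max_{j\le r-2}|z_j|$.*

*Proof.* Let $1=t_1>\dots>t_N=-1$ be equally spaced, and put $b_j=\prod_{l\ne j}(t_j-t_l)^{-1}$. Start with the points $(b_j,t_j)$, marked by $t_j$, and the functions

$$1,\qquad\eta,\qquad x_1x_2^l\quad(0\le l\le N-3).$$

The vectors annihilating all polynomials of degree at most $N-3$ on the $t_j$ are spanned by $(b_j)$ and $(b_jt_j)$. Hence a coefficient vector annihilates the functions $x_1x_2^l$ exactly when it is an affine function of $t_j$. The set is therefore unisolvent, and its Lagrange values at $(0,t)$ are

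$$\frac1N+\frac{t\,t_j}{\sum_lt_l^2}.$$

Since $\sum_lt_l^2\ge N/3$, these have modulus at most $7/N<1/(2s)$ for $|t|\le2$. The set is good.

We enlarge it by the following observation. Add equally many points and functions, depending on a parameter $\rho$, where the new functions vanish at every $(0,t)$. With rows indexed by points, write the enlarged evaluation matrix as

$$\begin{bmatrix}M&E\\G&M'\end{bmatrix}.$$

Suppose $M'$ is fixed and invertible, and $\|E\|(1+\|G\|)\to0$ as $\rho\to\infty$. Let $e$ contain the values of the old functions at $(0,t)$. The new Lagrange values $(u,u')$ satisfy

$$u(M-EM'^{-1}G)=e,\qquad u'=-uEM'^{-1}.$$

They tend to $(eM^{-1},0)$, so the enlarged set is good for large $\rho$. All added points will have mark zero, and each step uses its own $\rho$.

Put $D=N-2$. First add the functions $(x_2/\rho)^l$ and the points $(0,\rho l)$ for $1\le l\le D$. Here $E=O(\rho^{-1})$ and $G=O(1)$.

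Next add the functions $(x_1/\rho)^ax_2^b$ with $a\ge2$ and $a+b\le D$. For the points take $(\rho y_1,y_2)$, where $(y_1,y_2)$ ranges over a unisolvent set for total degree $D-2$ with $y_1\ne0$. Here $E=O(\rho^{-2})$ and $G=O(\rho)$.

We now have $\binom N2+1\le m$ *initial* points. They are good for the span of $\eta$ and all polynomials of total degree at most $D$. Perturb them so that they lie on distinct lines through $0$, none of which is an axis. Add further such lines until there are $m$, and let $p$ be the product of their defining linear forms.

For $d\ne m$, let $W_d$ consist of the forms of degree $d$ in $\mathcal Q_m$. Let $W_m$ be a complement of $p$ among the forms of degree $m$, and set $W=\bigoplus_{d=0}^{2m}W_d$. Then $\dim W_d\le m$, and

$$\text{any }\dim W_d\text{ nonzero points on different lines of }\{p=0\}\text{ are unisolvent for }W_d. \tag{4.1}$$

For $d\le m$, this follows by factoring binary forms. For $d>m$, first divide by $(x_1x_2)^{d-m}$.

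For $d=D+1,\dots,2m$ in turn, add a set as in (4.1) dilated by $\rho$, together with the functions $f(z/\rho)$ for $f$ in a basis of $W_d$. Here $E=O(\rho^{-d})$ and $G=O(\rho^{d-1})$. This proves (a). The last two steps add $\{z_{r-2},z_{r-1}\}$ and $\{z_r\}$. Choose $z_{r-2}$ off the line of $z_1$, and choose $|z_{r-1}|>6|z_{r-2}|$. Large dilations then give (c).

For (b), replace each $z_j$ by $\theta_jz_j$. Expand the determinant in (b) along the row of the origin, and then by blocks of columns of equal degree. Each assignment of degrees $d_j\ge1$ to the points, with $\dim W_d$ points of degree $d$, contributes a multiple of $\prod_j\theta_j^{d_j}$. Different assignments give different monomials.

Assign degree $2m-1$ to $z_1$ and degree $2m$ to $z_2$. Distribute the other initial points among the degrees $1,\dots,D$, and give each later point the degree at which it was added. By (4.1), the coefficient of this monomial is nonzero. Hence (b) holds for suitable $\theta_j$ arbitrarily close to $1$, and (a) and (c) persist. A final dilation gives $|z_j|<1/4$. ∎

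Call $\kappa$ *nondegenerate* if it is continuous off the diagonal and, for any distinct points $x^{(1)},\dots,x^{(k)}$, the functions $\kappa(x^{(j)},\cdot)$ are linearly independent on every open disc avoiding these points. Examples are $1/(x-y)$, $\log|x-y|$ and $|x-y|^{-a}$ with $a>0$. For each of these, a linear relation would extend by real analyticity up to the distinct singularities, which is impossible.

THEOREM 4.2. *Let $\kappa$ be nondegenerate, and let $\mathcal P=\mathcal Q_m$ with $m$ as in Lemma 4.1. For all large $K$ there is a point set with $n,L\le CK$ on which every execution satisfies*

$$|A_{xy}-\hat A_{xy}|\ge2^K/C$$

*at some entry with $|A_{xy}|\le C$. Here $C$ may also depend on $m$ and $\kappa$.*

*Proof.* We choose a large integer $q$ and a small $\varepsilon>0$, both independent of $K$. Let $h_k=(-1/2)^{qk}h_0$ and $B_k=h_kQ$. For $0\le k\le K$, put

$$\varepsilon_k=\varepsilon\,2^{k-K}(h_K/h_k)^m.$$

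Since $\nabla p(z_j)\ne0$, there are points $z_{k,j}=z_j+O(|\varepsilon_k|)$ with $p(z_{k,j})=\varepsilon_k\eta_j$. Let $Z_k=\{h_kz_{k,j}\}_j$, which lies in $B_k\setminus B_{k+1}$. Let $Z_{K+1}$ be $h_{K+1}$ times a fixed set of $\nu_0+1$ points on $\{p=0,\ |z|<1/4\}$. Define

$$g_k(z)=p(z/h_k)/\varepsilon_k=2^{K-k}p(z/h_K)/\varepsilon.$$

At stage $k$, use the basis of $\mathcal Q_m$ formed by $g_k$ and the functions $f(z/h_k)$, with $f$ in a fixed basis of $W$. In this basis, the evaluation rows of $Z_k$ are within $O(\varepsilon)$ of those of the marked points $(z_j,\eta_j)$. The rows of $Z_{k+1}$ are within $O(2^{-q})$ of those of marked points $(0,t)$ with $|t|\le2$. These estimates are uniform in $k$ and $K$.

We show by downward induction that the skeleton of $B_k$ is $Z_k$. The skeleton of $B_{k+1}$ lies in $Z_{k+1}$. By (a), $Z_k$ is unisolvent, so the noncentral nodes in $B_k\setminus B_{k+1}$ discard nothing.

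By (c) and Section 2.3, some central box $B'$ contains exactly the first $r-2$ points of $Z_k$. To find it, put $\rho=\max_{j\le r-2}|z_j|$ and take the box whose side lies in $(3\rho|h_k|,6\rho|h_k|]$.

Suppose a point of $Z_k$ is discarded at a central box inside $B'$, or at $B'$ itself. Apply (2.2) to its Lagrange function from (b). This gives $1=O(\varepsilon+2^{-q})$, which is false for small $\varepsilon$ and large $q$. Thus $B'$ keeps $r-2$ points of $Z_k$ and at most two points of $Z_{k+1}$.

Suppose next that a point of $Z_k$ is discarded at a larger central box, up to $B_k$. Its Lagrange function from (a) gives

$$1\le2s\theta+O(\varepsilon+2^{-q})$$

for a fixed $\theta<1/(2s)$. This is also false, and the induction is complete.

Let $x=o+h_Kz_{K,1}$, so that $g_0(x)=2^K$. Its Lagrange vector with respect to $Z_0$, divided by $2^K$, tends to a vector $w$ as $K\to\infty$. This vector annihilates $W$ and satisfies $\sum_jw_j\eta_j=1$, so it is nonzero.

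By nondegeneracy, the function $\psi(y)=\sum_jw_j\kappa(o+h_0z_j,y)$ has no zeros on some disc inside the level $l_0$ box containing $o'$. Add $\nu_0+1$ fixed points of that disc to the point set. In the block of Section 2.3, let $y$ belong to the column skeleton, which is nonempty because $1\in\mathcal P$. Then $2^{-K}\hat A_{xy}-\psi(y)\to0$, uniformly over the finitely many possible $y$, while $A_{xy}$ stays bounded. ∎

**5. Truncated factorizations.** The basis matrices in Sections 3 and 4 are extremely ill-conditioned, and an implementation would reduce their ranks numerically. We now show that rank truncation can also fail. Consider the double layer kernel of [4, Section 6.4] with unit weights. Up to a constant factor, it is

$$\kappa(x,y)=\operatorname{Re}\frac{\nu_y}{x-y},\qquad|\nu_y|=1.$$

We are free to choose the sources $y$ and their normals $\nu_y$.

In a box with center $b$ and half-diagonal $\delta$, a Taylor expansion with $p$ terms assigns to $y$ the row

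$$v(y)=\big(\gamma_l\,\nu_y\,((y-b)/\delta)^l\big)_{0\le l<p}\in\mathbb C^p=\mathbb R^{2p}. \tag{5.1}$$

We allow any scaling with $1/(3l+3)\le\gamma_l\le1$. By Stirling's formula, this includes the scaling in [4, (2.5)] applied to the box.

Fix a nondecreasing function $\Gamma\ge1$. A *truncated execution* with tolerance $\epsilon$ satisfies the following at each node with $N$ candidates:

(T1) each discarded row is within Euclidean distance $\Gamma(N)\epsilon$ of a real combination of the skeleton rows, with coefficients at most $s$ in modulus;

(T2) if $k$ rows are kept, the $k$th singular value of the candidate matrix is at least $\epsilon/\Gamma(N)$.

SRRQR stopped at threshold $\epsilon$ has these properties with a polynomial $\Gamma$ [10].

THEOREM 5.1. *There are $c,\epsilon_0>0$, depending only on $s,\tau,\nu_0,\Gamma$, with the following property. For every $0<\epsilon<\epsilon_0$ there are $O(\log(1/\epsilon))$ sources with normals in the central box $B_0$ of level $l_0$, one of which is denoted by $y^*$. For every $p\ge\lceil4s\rceil$ and every truncated execution based on (5.1), the skeleton $S$ of $B_0$ satisfies*

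$$\inf_{u\in\mathbb R^S}\ \sup_{x\in T}\Big|\kappa(x,y^*)-\sum_{y\in S}u_y\kappa(x,y)\Big|\ge c,$$

*where $T$ is the level $l_0$ box containing $o'$.*

The box $T$ is well-separated from $B_0$. The conclusion concerns the span of the skeleton columns, so recomputing the coefficients cannot repair the error.

*Proof.* Let $m=\lceil4s\rceil$. We choose a small constant $\beta>0$, then a large constant $M$, and finally $\epsilon_0$.

*The sources.* Let $\rho$ be the power of two with $2^{-m}\epsilon/M<\rho^m\le\epsilon/M$. Let $B_k$ be the central box of side $H_k=h_0\rho^{2mk}$, and put $\varrho_k=\rho H_k$. Set $\beta_k=2^{k-K-1}\beta$, where $K$ is determined by $M\epsilon\le\beta_0<2M\epsilon$. Thus $K=O(\log(1/\epsilon))$.

For $0\le k\le K$, let $Z_k$ consist of the sources

$$z=\varrho_ke^{\mathrm i\pi j/m},\qquad\nu=\sqrt{1-\beta_k^2}+\mathrm i(-1)^j\beta_k,\qquad0\le j<2m.$$

Let $Z_{K+1}$ consist of $\nu_0+1$ sources in $|z|\le\varrho_{K+1}$, all with normal $\nu^*=\sqrt{1-\beta^2}+\mathrm i\beta$. Take $y^*\in Z_{K+1}$.

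*Rank bounds.* In a central box of side $h$, the vector function $(\gamma_l((y-b)/\delta)^l)_l$ is holomorphic and has norm at most $2$ on $|y-o|\le h/4$. Suppose $N$ candidates lie within $\theta h$ of $o$, where $\theta\le1/8$. Keep the first $a$ Taylor terms of this function at $o$ and multiply by $\nu_y$. The resulting rows lie in a real space of dimension at most $2a$. Cauchy's estimates therefore give

$$\sigma_{2a+1}\le4\sqrt N(4\theta)^a. \tag{5.2}$$

*The skeletons.* We show by downward induction that the skeleton of $B_k$ is $Z_k$. The skeleton of $B_{k+1}$ lies in $Z_{k+1}$. Every node considered in the induction step thus has at most $4m+\nu_0+1$ candidates, and $\Gamma$ may be treated as a constant.

The central box of side $\varrho_k$ contains $B_{k+1}$ and no point of $Z_k$. Apply (5.2) there with $a=1$ and $\theta=\rho^{2m}\le\epsilon^2$. By (T2), this box keeps at most two points when $\epsilon$ is small.

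Put $\xi=z/\varrho_k$, and consider the $2m$ functions

$$\operatorname{Re}\nu,\qquad\operatorname{Im}\nu/\beta_k,\qquad\operatorname{Re}(\nu\xi^l),\quad\operatorname{Im}(\nu\xi^l)\quad(1\le l<m).$$

On $Z_k$ they are within $O(\beta)$ of the real discrete Fourier basis. On $Z_{k+1}$ their values are $(1,\pm2,0,\dots,0)+O(\beta+\epsilon)$. The Lagrange functions $F_j$ of $Z_k$ in their span therefore have bounded coefficients. For small $\beta$ and $\epsilon$, they satisfy

$$|F_j|\le\frac3{2m}+O(\beta+\epsilon)\le\frac2{5s}\qquad\text{on }Z_{k+1}.$$

In any box inside $B_k$, including $B_k$, the variable $\xi$ is an affine function of $(y-b)/\delta$ with coefficients $O(1/\rho)$. Since $p\ge m$, each $F_j$ is a real linear functional of $v(y)$ with norm $O(\rho^{1-m}+1/\beta_k)$. If the $j$th point of $Z_k$ were discarded at such a box, (T1) would give

$$1\le2s\cdot\frac2{5s}+O\big(\epsilon\rho^{1-m}+\epsilon/\beta_k\big)\le\frac45+O(M\rho+1/M).$$

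This is false for large $M$ and small $\epsilon$. So $B_k$ keeps all of $Z_k$. By (T2) and (5.2) with $a=m$ and $\theta=\rho$, it keeps at most $2m$ points when $M$ is large. This completes the induction.

*The error.* Constants may now depend on $M$. Write $\varrho=\varrho_0$ and $\chi=\beta_0/\varrho^m$, and note that $\chi$ is bounded independently of $\epsilon$. For real coefficients $u$ on $Z_0$, put

$$\hat u_l=\sum_ju_je^{\mathrm i\pi jl/m},\qquad a_l=\varrho^l\hat u_l\quad(0\le l\le m),\qquad\|a\|=\max_l|a_l|.$$

The numbers $a_0$ and $a_m$ are real. By periodicity and conjugate symmetry, $|\hat u_l|\le\varrho^{-m}\|a\|$ for every $l$. The field of this combination is $\operatorname{Re}\sum_{l\ge0}\mu_l(x-o)^{-l-1}$, where

$$\mu_l=\varrho^l\Big(\sqrt{1-\beta_0^2}\,\hat u_l+\mathrm i\beta_0\hat u_{l+m}\Big).$$

Up to errors $O(\varrho\|a\|)$, we have $\mu_0=a_0+\mathrm i\chi a_m$ and $\mu_l=a_l$ for $1\le l\le m$. The terms with $l>m$ sum to $O(\varrho\|a\|)$ on $T$. Also $\kappa(x,y^*)=\operatorname{Re}(\nu^*/(x-o))+O(\varrho)$ on $T$.

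The real and imaginary parts of $(x-o)^{-l-1}$, $0\le l\le m$, are linearly independent on $T$. If the maximum error on $T$ is $E\le1$, it follows that

$$|a_0+\mathrm i\chi a_m-\nu^*|+\sum_{l=1}^m|a_l|=O(E+\varrho+\varrho\|a\|).$$

For small $\varrho$ this gives $\|a\|=O(1)$, and then $a_m=O(E+\varrho)$. The imaginary part of the first term now yields $\beta=O(E+\varrho)$. Since $\beta$ is fixed and $\varrho\to0$ as $\epsilon\to0$, the error $E$ is bounded below. ∎

**6. The Cauchy kernel.** We return to Definition 2.1. Let $\kappa(x,y)=1/(x-y)$, and let $\mathcal P$ be the complex polynomials of degree less than $r$, as in [4, (2.8)]. Assume $r\ge4$.

A polynomial can lose much at a given level only if many of its zeros are near the box. We prove this by the familiar device of applying an inequality to a high power and then taking a root.

LEMMA 6.1. *Let $S,S'$ be nonempty finite subsets of the disc $|z-x|\le d$, and suppose $\max_{S'}|f|\le rs\max_S|f|$ for all $f\in\mathcal P$. Let $p\in\mathcal P$ be nonconstant, with zeros $z_j\ne x$ counted with multiplicity. Then*

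$$\max_{S'}|p|\le(3rs)^{64N/r}\max_S|p|,\qquad N=\sum_j\min\Big(1,\frac d{|z_j-x|}\Big).$$

*Proof.* If $N>r/32$, the claim follows from the hypothesis. Otherwise let $M=\lfloor r/(32N)\rfloor$, so that $M\ge r/(64N)$.

Write $p=p_1p_2$, where $p_2(x)=1$ and $p_2$ has exactly those zeros with $|z_j-x|\ge4d$. Then $\deg p_1\le4N$. For $|z-x|\le2d$ we have $\big|\log|p_2(z)|\big|\le4N$. Hence $G=p_2^M$ satisfies $e^{-r/8}\le|G|\le e^{r/8}$ on that disc.

Let $\tilde G$ consist of the first $t=\lceil3r/8\rceil+2$ Taylor terms of $G$ at $x$. For $|z-x|\le d$, Cauchy's estimates give

$$|G-\tilde G|\le e^{r/8}2^{1-t}\le|G|/2.$$

The polynomial $p_1^M\tilde G$ has degree less than $r/2+2\le r$. Applying the hypothesis to it gives $\max_{S'}|p|^M\le3rs\max_S|p|^M$. Taking $M$th roots proves the claim. ∎

LEMMA 6.2. *Suppose $X_i$ lies in a disc with center $a$ and radius $\delta$, and $\hat{\mathbf i}=\{z_1,\dots,z_r\}$. Put $\omega(z)=\prod_j(z-z_j)$. There is $C=C(\tau)$ such that*

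$$|\omega(x)/\omega(y)|\le(3rs)^C\tau^r,\qquad x\in X_i,\quad|y-a|\ge\delta/\tau.$$

*Proof.* Translate and scale so that $a=0$ and $\delta=1$. We may assume $x\notin\hat{\mathbf i}$. Let $Y_0\supsetneq\dots\supsetneq Y_J$ be the distinct point sets of the nodes on the path from $i$ to the leaf containing $x$. A node with one child keeps that child's skeleton, since any $r$ distinct points are unisolvent. Thus each $Y_k$ has a well-defined skeleton $S_k$. Put $S_{J+1}=\{x\}$.

We claim that $\operatorname{diam}Y_k\le2^{6-k}$. This is clear for $k\le3$. Consider the dyadic grid whose side $h$ lies in $(2,4]$, extending the grids above the root if necessary. It divides $Y_0$ into at most four pieces. A node of side at least $h$ on the path holds a union of these pieces, so at most four of the $Y_k$ belong to such nodes. For $k\ge4$, the set $Y_k$ therefore lies in a box of side at most $2^{3-k}h$. This proves the claim.

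Number the skeleton so that $|\omega'(z_1)|$ is smallest, and let $p(z)=\omega(z)/(z-z_1)$. By (2.2), Lemma 6.1 applies to $S=S_k$ and $S'=S_{k+1}$ with $d=2^{6-k}$. For $0<t\le2$,

$$\sum_{k\ge0}\min(1,2^{6-k}/t)\le\log_2(512/t).$$

Put $\theta=64\log_2(3rs)/r$. Multiplying the inequalities from Lemma 6.1 gives

$$|p(x)|\le|\omega'(z_1)|\prod_{j\ge2}\Big(\frac{512}{|x-z_j|}\Big)^\theta,\qquad\text{hence}\qquad|p(x)|^{1+\theta}\le512^{\theta r}|\omega'(z_1)|. \tag{6.1}$$

Let $\Lambda=|\omega(y)|/|y|^r$, so that $\Lambda\ge(1-\tau)^r$. The partial fraction identity

$$\frac{y^{r-1}}{\omega(y)}=\sum_j\frac{z_j^{r-1}}{\omega'(z_j)(y-z_j)}$$

implies $|\omega'(z_1)|\le r\Lambda/(1-\tau)$. Either $|p(x)|\le\Lambda$, or $|p(x)|^\theta\ge(1-\tau)^{\theta r}$ and we can use (6.1). In both cases,

$$|p(x)|\le\frac r{1-\tau}\Big(\frac{512}{1-\tau}\Big)^{\theta r}\Lambda\le(3rs)^C\Lambda.$$

Finally, $|\omega(x)|\le2|p(x)|$ and $\Lambda\le\tau^r|\omega(y)|$. ∎

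THEOREM 6.3. *For the Cauchy kernel with the Taylor basis of order $r\ge4$, every execution on every finite point set satisfies*

$$|A_{xy}-\hat A_{xy}|\le(3rs)^C\tau^r|A_{xy}|\qquad\text{for all }x,y,$$

*where $C$ depends only on $\tau$. In particular, for fixed $s$ and $\tau$, entrywise relative accuracy $\epsilon$ is attained with $r=O(\log(1/\epsilon))$, independently of $n$ and $L$.*

*Proof.* Consider an admissible block with enclosing discs as in (2.1). If a skeleton has fewer than $r$ points, its node polynomial belongs to $\mathcal P$ and hence vanishes on all points of the node. That side is then uncompressed and contributes no error. Otherwise its basis is the Lagrange interpolation matrix.

Let $\omega,\tilde\omega$ be the node polynomials, and let $\mathcal R_x,\mathcal R_y$ be the interpolation remainder operators in the two variables. The error is $\mathcal R_x\kappa+\mathcal R_y\kappa-\mathcal R_x\mathcal R_y\kappa$, where

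$$\mathcal R_x\kappa=\frac{\omega(x)}{\omega(y)}\,\kappa,\qquad\mathcal R_y\kappa=\frac{\tilde\omega(y)}{\tilde\omega(x)}\,\kappa.$$

By (2.1), Lemma 6.2 bounds these two terms.

For the last term we may assume that both skeletons have $r$ points and that $0<\delta_a\le\delta_b$. Take the circle

$$|z-a|=\rho:=\frac{\delta_a}{\delta_a+\delta_b}|a-b|.$$

It encloses the row points and none of the column points. Applying both remainder operators to Cauchy's formula gives

$$\mathcal R_x\mathcal R_y\kappa=\frac1{2\pi\mathrm i}\oint\frac{\omega(x)\,\tilde\omega(y)}{\omega(z)\,\tilde\omega(z)}\,\frac{dz}{(z-x)(z-y)}.$$

On the circle, $|z-a|\ge\delta_a/\tau$ and $|z-b|\ge\delta_b/\tau$, so Lemma 6.2 bounds both quotients. Moreover,

$$|z-x|\ge(1-\tau)\rho,\qquad|z-y|\ge\tfrac12(1-\tau)|a-b|\ge\tfrac14(1-\tau)|x-y|.$$

The last term is therefore at most $4(1-\tau)^{-2}(3rs)^{2C}\tau^{2r}|\kappa(x,y)|$. Enlarging $C$ completes the proof. ∎

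**7. Conclusion.** How far the error bound for SMASH can be improved depends on the analytic basis and on the tree. With exact factorizations, the depth can be removed on perfect quadtrees, and on all adaptive quadtrees for the Cauchy kernel with its Taylor basis. For the logarithmic kernel with $m>5s$ on adaptive quadtrees, the worst-case amplification is $r^{\Theta(L)}$ for fixed $s$ as $L\to\infty$. In that example, the entrywise bound on the transfer matrices is what forces the bad skeletons.

Several questions remain open. For $s=2$, the growth per level in Section 3 has been located only between the orders $r^{2/3}$ and $r^2$. Theorem 4.2 requires $m\ge407$ when $s=2$, far above the degrees used in practice. The results also leave open the HSS construction of [4] and quasi-uniform discretizations of a fixed smooth curve.
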